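# The Critical Signal Strength for Oracle Tests of Linear Hypotheses in High Dimensional Tobit Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partial penalized tests for high-dimensional Tobit regression match the power of an oracle that knows which nuisance coefficients vanish, provided that the others are large enough to be selected without error. We find the sharp threshold on their size at which any test can have this property. Let $s$ bound the numbers of tested slopes and of nonzero nuisance coefficients, and let $r\le s$ be the number of constraints. We consider bounded fixed designs with bounded linear predictors and well-behaved sparse eigenvalues, with $s\to\infty$, $p\ge n$ and $s\log p\le n^{1/32}$. The critical standardized signal strength is $\{(2\kappa)^{-1}\log\max(s/\sqrt r,\,r)\}^{1/2}$, where $\kappa\in[\pi^2/8,\pi^2/4]$ is a universal constant defined by an extremal problem for subharmonic functions. Above this level, a test built from nearly unbiased filters has the oracle's asymptotic size and power on every such design. Below it, there are designs on which no valid test has the oracle's power.

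*Key words and phrases:* censoring, hypothesis testing, minimum signal strength, oracle property, phase transition.

## 1. Introduction

A response recorded only above a detection limit, such as HIV viral load, is often studied alongside more predictors than there are subjects. The scientific question usually concerns a few coefficients. How well it can be answered depends on what the analyst is willing to assume about all the others.

Debiasing and double selection make no assumption on the size of the nonzero nuisance coefficients (Zhang and Zhang, 2014; Belloni, Chernozhukov and Hansen, 2014; for censored data, Bradic and Guo, 2019). They pay in variance for covariates that are correlated with the tested ones, even when those covariates have no effect. Partial penalized tests avoid this cost. Shi et al. (2019) developed them for generalized linear models, Jacobson and Zou (2025) for Tobit models, and Ham, Yu and Jacobson (2026) for online M-estimation. They have the power of an oracle that knows the support.

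These oracle results rest on exact support recovery, following Fan and Li (2001), and they require nonzero nuisance coefficients of order at least $\sqrt{\log p/n}$. Some signal condition is unavoidable (Leeb and Pötscher, 2005). Van de Geer (2019) observed that, when the sparsity is known, the local Cramér–Rao bound equals the oracle variance as soon as the signals dominate $n^{-1/2}$. She noted that consistent selection would attain this bound. Sharp thresholds for selection are known (Butucea et al., 2018), but they do not tell us what testing requires.

We determine that requirement. Under the assumptions of Section 2.2, which include $r\le s$ and $s\log p\le n^{1/32}$, the critical standardized signal strength for oracle power on all designs is

$$
a_n=\Big\{\frac1{2\kappa}\log\max\Big(\frac s{\sqrt r},\,r\Big)\Big\}^{1/2},\qquad \frac{\sqrt2}{\pi}\le\frac1{\sqrt{2\kappa}}\le\frac2\pi. \tag{1.1}
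$$

The threshold does not involve $p$, and it has three further features.

1. **It lies below the level at which even the relevant covariates can be selected.** Any rule for deciding between $N(0,1)$ and $N(a_n,1)$ has average error at least $s^{-0.051}$ for large $s$. Our test accepts many selection errors and cancels their bias, more accurately than any shrinkage rule can.
2. **It is not monotone in the number of constraints.** It falls until $r=s^{2/3}$ and then rises.
3. **For fixed $r$ the transition is all-or-nothing.** Measure each signal in its own standard errors. Just below the threshold, there are designs on which every valid test is nearly powerless against an alternative that the oracle detects with probability near one.

Several of our tools have precedents. Oscillating kernels are used to estimate an empirical null when effects have no minimum size (Jin and Cai, 2007; Kotekal and Gao, 2024). Hermite estimators and lower bounds by duality appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Polyanskiy and Wu (2019) combine such duality with complex analysis.

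Section 2 describes the testing problem. Section 3 defines $\kappa$ and solves a one-dimensional estimation problem. Section 4 gives the test and the main theorems, and Section 5 discusses their scope. All proofs are in the supplementary material at the end.

## 2. Testing Setup

### 2.1 Tobit likelihood and oracle power

We observe $y_i=\max(\mathbf x_i'\boldsymbol\beta^*+\varepsilon_i,0)$ for $i=1,\dots,n$. The predictors $\mathbf x_i=(1,x_{i1},\dots,x_{ip})'$ are fixed and the errors are independent $N(0,\sigma^{*2})$. We use Olsen's (1978) parameters $\boldsymbol\theta=(\boldsymbol\delta',\gamma)'=(\boldsymbol\beta'/\sigma,1/\sigma)'$, indexed by $0,\dots,p+1$. The loss on a subsample $I$ is the convex function

$$
\ell_I(\boldsymbol\theta)=-\frac1{|I|}\sum_{i\in I}\Big[1_{y_i>0}\big\{\log\gamma-\tfrac12(\gamma y_i-\mathbf x_i'\boldsymbol\delta)^2\big\}+1_{y_i=0}\log\Phi(-\mathbf x_i'\boldsymbol\delta)\Big].
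$$

Write $\ell_n$ for the full-sample loss and $\mathbf H=\mathrm E\nabla^2\ell_n(\boldsymbol\theta^*)$.

The hypothesis is $\mathrm H_0:\mathbf C\boldsymbol\beta^*_{\mathcal M}=\boldsymbol t$, where $0\in\mathcal M$ and $\mathbf C$ has full row rank $r$. Put $\mathcal M'=\mathcal M\cup\{p+1\}$. As Jacobson and Zou (2025) point out, $\mathrm H_0$ is also linear in $\boldsymbol\theta^*$. After orthonormalizing the rows of $[\mathbf C,-\boldsymbol t]$, it reads $\boldsymbol\Gamma\boldsymbol\theta^*=\mathbf 0$, where $\boldsymbol\Gamma\boldsymbol\Gamma'=\mathbf I_r$ and the columns of $\boldsymbol\Gamma$ outside $\mathcal M'$ vanish.

Let $\mathcal N$ be the complement of $\mathcal M'$, let $\mathcal S=\{j\in\mathcal N:\theta_j^*\ne0\}$, and let $\mathcal O=\mathcal M'\cup\mathcal S$. A set subscript on $\boldsymbol\Gamma$ selects columns, and $\|\cdot\|$ is the Euclidean norm of a vector. The oracle noncentrality and the oracle power at level $\alpha\in(0,1)$ are

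$$
\nu_n=n(\boldsymbol\Gamma\boldsymbol\theta^*)'(\boldsymbol\Gamma_{\mathcal O}\mathbf H_{\mathcal{OO}}^{-1}\boldsymbol\Gamma_{\mathcal O}')^{-1}\boldsymbol\Gamma\boldsymbol\theta^*,\qquad
\Pi_r(\nu_n)=P\{\chi^2(r,\nu_n)>\chi^2_\alpha(r)\}.
$$

This is the power obtained in Corollary 1 of Jacobson and Zou (2025).

### 2.2 Assumptions

Put $Q=s\log p$ and $L=\lceil Q^6\rceil$, and fix $K\ge3$.

**(A1)** $|\mathcal S|\le s$, $|\mathcal M|\le s+1$, $r\le s$, $s\to\infty$, $p\ge n$ and $Q\le n^{1/32}$.

**(A2)** $\max_{i,j}|x_{ij}|\le K$, $\max_i|\mathbf x_i'\boldsymbol\delta^*|\le K$ and $K^{-1}\le\gamma^*\le K$.

**(A3)** The eigenvalues of $\mathbf H_{\mathcal{TT}}$ lie in $[K^{-1},K]$ whenever $|\mathcal T|\le L$.

We standardize signals by the smallest sparse eigenvalue of the nuisance information:

$$
\lambda=\min\{\mathbf v'\mathbf H\mathbf v:\|\mathbf v_{\mathcal N}\|=1,\ \|\mathbf v\|_0\le L\},\qquad
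\operatorname{sig}(\boldsymbol\theta^*)=\sqrt{n\lambda}\,\min_{j\in\mathcal S}|\theta_j^*|.
$$

We also measure each coefficient in its own standard errors:

$$
\operatorname{sig}'(\boldsymbol\theta^*)=\min_{j\in\mathcal S}\frac{\sqrt n|\theta^*_j|}{\sigma_j},\qquad \sigma_j^2=\max_{\mathcal T\ni j,\ |\mathcal T|\le L}[\mathbf H_{\mathcal{TT}}^{-1}]_{jj}\le\frac1\lambda .
$$

For a given design, let $\Theta(a)$ be the set of $\boldsymbol\theta^*$ that satisfy (A1)–(A3) and $\operatorname{sig}(\boldsymbol\theta^*)\ge a$. Define $\Theta'(a)\supseteq\Theta(a)$ in the same way from $\operatorname{sig}'$. A sequence of possibly randomized tests is *valid* on such a class if its largest rejection probability under $\mathrm H_0$ has limit superior at most $\alpha$.

## 3. Nearly Unbiased Filters

### 3.1 The constant $\kappa$

Let $\mathcal E=(-\infty,-1]\cup[1,\infty)\subset\mathbb C$, and let $d(z)$ be the distance from $z$ to $\mathcal E\cup\{0\}$. Define

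$$
\kappa=\sup\big\{c:\text{ some subharmonic }u\text{ on }\mathbb C\text{ has }u(0)=0,\ u\le d^2/2,\text{ and }u\le-c\text{ on }\mathcal E\big\}.
$$

**Proposition 1.** $\pi^2/8\le\kappa\le\pi^2/4$.

### 3.2 Estimating a mean that is zero or large

Let $\mathrm E_\vartheta$ denote expectation for $Y\sim N(\vartheta,1)$. The Hermite polynomials $He_1(t)=t$ and $He_2(t)=t^2-1$ are unbiased for $\vartheta$ and $\vartheta^2$. We want to remove their variance at $\vartheta=0$ while adding as little bias as possible on $|\vartheta|\ge a$.

**Proposition 2.** *Fix $0<c<\kappa$ and $k\in\{1,2\}$. For all large $a$ there is a smooth function $f_k:\mathbb R\to\mathbb R$ such that*

1. *$\mathrm E_0f_k=0$, and $\mathrm E_0(He_k-f_k)^2\to0$ as $a\to\infty$;*
2. *$|\vartheta\,\mathrm E_\vartheta f_k|\le e^{-ca^2}$ and $\vartheta^2\mathrm E_\vartheta f_k^2\le1$ whenever $|\vartheta|\ge a$;*
3. *$(1+|t|)\{|f_k(t)|+|f_k'(t)|\}\le e^{a^2/6}$ for all $t$.*

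We call $\psi_k=He_k-f_k$ the *filters*. Shrinkage rules, including hard and SCAD thresholding, cannot achieve this bias. Suppose that $\psi$ is odd, that $0\le\psi(t)\le t$ for $t>0$, and that $\mathrm E_0\psi^2\le1/4$. Then

$$
a-\mathrm E_a\psi=e^{-a^2/2}\,\mathrm E_0[\{Y-\psi(Y)\}\sinh(aY)]\ge\tfrac a2e^{-a^2/2}.
$$

Their bias exponent is therefore at most $1/2$, whereas $\kappa>1.23$.

The next result is the converse of Proposition 2. Let $\mathsf U_a$ be the uniform distribution on $\mathcal E_a=\{a\le|\vartheta|\le a^2\}$. Put $g_a=(\phi+\mathsf U_a*\phi)/2$, where $\phi$ is the standard normal density.

**Proposition 3.** *Fix $c>\kappa$ and $k\in\{1,2\}$. For large $a$ there is a signed measure $\omega_k$ on $\mathcal E_a$, odd for $k=1$ and even for $k=2$, with total mass zero and total variation $\|\omega_k\|\le e^{ca^2}$, such that*

$$
\int(He_k\,\phi-\omega_k*\phi)^2/g_a\to0\qquad\text{as }a\to\infty .
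$$

## 4. Filtered Tobit Tests

### 4.1 The test statistic

Fix $\epsilon\in(0,1/5]$. Take the filters with $a=(1+\epsilon/2)a_n$ and $c=\kappa/(1+\epsilon/2)$, and put $\tau=Q^{-5/4}$. Split the sample at random into folds $I_0$ and $I_1$, each of size $n_1=\lceil n/\sqrt{\log s}\rceil$, and a fold $I_2$ of size $n_2=n-2n_1$.

**Step 1 (pilot).** Let $\tilde{\boldsymbol\theta}$ minimize $\ell_{I_0}(\boldsymbol\theta)+\lambda_0\|\boldsymbol\theta\|_1$, where $\lambda_0=\log p/\sqrt n$. Put $\tilde{\mathbf H}=\nabla^2\ell_{I_0}(\tilde{\boldsymbol\theta})$. The one-step estimator on fold $I$ with working set $\mathcal T$ is

$$
\hat{\boldsymbol\theta}^{I,\mathcal T}=\tilde{\boldsymbol\theta}_{\mathcal T}-\tilde{\mathbf H}_{\mathcal{TT}}^{-1}\nabla_{\mathcal T}\ell_I(\tilde{\boldsymbol\theta}).
$$

Working sets are built greedily. To form $\operatorname{cl}(\mathcal B,\mathcal P)$, start from $\mathcal T=\mathcal B$. While some $j\in\mathcal P\setminus\mathcal T$ has $\|[\tilde{\mathbf H}_{\mathcal{TT}}^{-1}\tilde{\mathbf H}_{\mathcal Tj}]_{\mathcal B}\|>\tau$, add one such $j$ to $\mathcal T$. We omit $\mathcal P$ when it contains every index.

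**Step 2 (rough selection).** Put

$$
\hat{\mathcal S}=\{j\in\mathcal N:\sqrt{n_1}\,|\hat\theta_j^{I_1,\operatorname{cl}(\{j\})}|>(\log s)^{1/8}\},\qquad \mathcal A=\operatorname{cl}(\mathcal M',\hat{\mathcal S}).
$$

**Step 3 (omitted variables).** For $\mathcal B\supseteq\mathcal M'$ and $j\notin\mathcal B$, write

$$
\boldsymbol\Psi_{\mathcal B}=\boldsymbol\Gamma_{\mathcal B}\tilde{\mathbf H}_{\mathcal{BB}}^{-1}\boldsymbol\Gamma_{\mathcal B}',\qquad \mathbf d_j(\mathcal B)=\boldsymbol\Gamma_{\mathcal B}\tilde{\mathbf H}_{\mathcal{BB}}^{-1}\tilde{\mathbf H}_{\mathcal Bj}.
$$

Let $\mathbf c_j=\boldsymbol\Psi_{\mathcal A}^{-1/2}\mathbf d_j(\mathcal A)$, $\mathcal R=\{j\notin\mathcal A:\|\mathbf c_j\|>\tau\}$ and $\mathcal T=\operatorname{cl}(\mathcal A\cup\mathcal R)$. Let $\boldsymbol\Omega=[\tilde{\mathbf H}_{\mathcal{TT}}^{-1}]_{\mathcal{RR}}$ and $\varsigma^2=\lambda_{\max}(\boldsymbol\Omega)$. Draw $\mathbf e\sim N(\mathbf 0,\varsigma^2\mathbf I-\boldsymbol\Omega)$ independently and set

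$$
\mathbf z=(\sqrt{n_2}\,\hat{\boldsymbol\theta}_{\mathcal R}^{I_2,\mathcal T}+\mathbf e)/\varsigma .
$$

**Step 4 (correction).** With empty sums equal to zero, define

$$
\mathbf U=\sqrt{n_2}\,\boldsymbol\Psi_{\mathcal A}^{-1/2}\boldsymbol\Gamma_{\mathcal A}\hat{\boldsymbol\theta}^{I_2,\mathcal A}-\sum_{j\in\mathcal R}\mathbf c_j\{\varsigma\psi_1(z_j)-\sqrt{n_2}\,\tilde\theta_j\},
$$

$$
T_F=\|\mathbf U\|^2-\varsigma^2\sum_{j\in\mathcal R}\|\mathbf c_j\|^2\{\psi_1(z_j)^2-\psi_2(z_j)\}.
$$

The sum in $\mathbf U$ removes the bias caused by signals missing from $\mathcal A$. The sum in $T_F$ recenters the statistic for the noise that this correction adds.

### 4.2 Testing procedure

The test rejects $\mathrm H_0$ when $T_F>\chi^2_\alpha(r)$, and accepts if any step is undefined. For fixed $r$ we also use a simpler statistic. Take $\mathbf e=\mathbf 0$, replace $\varsigma$ by $\Omega_{jj}^{1/2}$ in coordinate $j$, and put $T_F'=\|\mathbf U\|^2$.

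### 4.3 The critical signal strength

**Theorem 1.** *Suppose that $(n,p,s,r)$ satisfy (A1). Fix $\epsilon\in(0,1/5]$ and let $a_n$ be given by (1.1).*

*(i) For every sequence of designs and hypotheses,*

$$
\sup_{\boldsymbol\theta^*\in\Theta\{(1+\epsilon)a_n\}}\big|P\{T_F>\chi^2_\alpha(r)\}-\Pi_r(\nu_n)\big|\to0 .
$$

*(ii) There are designs on which every sequence of tests $\varphi_n$ of $\beta_1^*=\dots=\beta_r^*=0$ that is valid on $\Theta\{(1-\epsilon)a_n\}$ satisfies*

$$
\liminf_{n\to\infty}\ \sup_{\boldsymbol\theta^*\in\Theta\{(1-\epsilon)a_n\}}\{\Pi_r(\nu_n)-\mathrm E\varphi_n\}>0 .
$$

Part (i) covers the null, where $\Pi_r(0)=\alpha$, as well as local and nonlocal alternatives.

The two terms in (1.1) have separate origins. A chi-square statistic tolerates errors of size $o(\sqrt r)$. If each filter has bias $b$, the missed signals shift the statistic by about $sb^2$, and the recentering is off by about $rb$. Setting $b=e^{-\kappa a^2}$ and requiring both errors to be $o(\sqrt r)$ gives (1.1). Part (ii) shows that no test escapes either requirement.

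**Theorem 2.** *In the setting of Theorem 1 let $r$ be fixed, so that $a_n\sim\{\log s/(2\kappa)\}^{1/2}$.*

*(i) Theorem 1(i) holds with $T_F'$ and $\Theta'$ in place of $T_F$ and $\Theta$.*

*(ii) If $K$ is large enough, depending on $\epsilon$, $\alpha$ and $r$, there are designs with the following property. For every sequence of tests $\varphi_n$ of $\beta_1^*=\dots=\beta_r^*=0$ that is valid on $\Theta'\{(1-\epsilon)a_n\}$, and all large $n$, this class contains a parameter at which*

$$
\Pi_r(\nu_n)\ge1-\epsilon\qquad\text{and}\qquad \mathrm E\varphi_n\le\alpha+\epsilon .
$$

## 5. Concluding Remarks

Within the range (A1), oracle power is governed by how accurately the bias from missed signals can be cancelled. The best accuracy has exponent $\kappa$, and this gives the threshold (1.1).

The results have limits. The range (A1) allows ultra high-dimensional data but is much narrower than the range in Jacobson and Zou (2025), and we have not optimized the exponent $1/32$. The lower bounds concern least favorable designs, so a particular design may need less signal. The constant $\kappa$ is characterized exactly and bounded explicitly, but we have no closed form for it. Finally, the test uses the bound $s$, its filters come from an existence theorem, and we have not studied its finite-sample behavior.

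## Supplementary Material

Constants $C$ may change from line to line. All stochastic orders are uniform over the parameter class. We write $W=\max(s/\sqrt r,r)$, so that $s^{2/3}\le W\le s$.

### S.1 Proofs for Section 3

Here $z=x+iy$ and $dA$ is area measure. We use three known results.

**(F1)** If $v$ is subharmonic on $\mathbb C$ and $v(0)=0$, there is an entire $F$ with $F(0)=1$ and $\int|F|^2e^{-2v}(1+|z|^2)^{-2}dA\le C_0$, where $C_0$ is absolute. This is the one-point case of the extension theorem of Ohsawa (1988).

**(F2)** A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function (Hörmander, 1990, Theorem 4.1.9).

**(F3)** Let $v$ be subharmonic near the closed unit disc centered at $x_0\in\mathcal E$. If $v\le M$ on the disc and $v\le m\le M$ on its intersection with $\mathcal E$, then $v(z)\le m+C(M-m)|z-x_0|^{1/2}$ on the disc. This is the two-constants theorem for a disc slit along a radius (see Ransford, 1995).

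**Proof of Proposition 1.** For $\operatorname{Re}v>0$ let

$$
Z(v)=v\arctan(1/v)=\int_0^1\frac{v^2}{v^2+t^2}\,dt .
$$

On the positive axis, $Z$ increases from 0 to 1. Its boundary values are $Z(it)=t\operatorname{artanh}t+i\pi t/2$ for $|t|<1$, and $Z(it)=t\operatorname{artanh}(1/t)$ for $|t|>1$. In the first quadrant $\operatorname{Im}Z>0$, and $Z$ extends continuously and injectively to the boundary, with values in the Riemann sphere. By the argument principle and reflection, $Z$ maps the half-plane conformally onto $\mathcal F\setminus[1,\infty)$, where

$$
\mathcal F=\{|y|<\pi/2,\ x>(2y/\pi)\operatorname{artanh}(2y/\pi)\}.
$$

Define a harmonic function there by

$$
u_0\{Z(v)\}=-\frac\pi2\operatorname{Re}\Big\{\frac{v^2-1}2\arctan\frac1v-\frac v2+\frac\pi4\Big\}.
$$

The expression in braces has derivative $vZ'(v)$, so $\partial_xu_0-i\partial_yu_0=-\pi v/2$. Substituting $v=it$ shows that $u_0=-\pi^2/8$ on $[1,\infty)$. It also shows that $u_0$ and its gradient agree with those of $y^2/2$ on $\partial\mathcal F$.

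Off the slit, $u_0$ is strictly decreasing in $x$ and increasing in $|y|$. Hence $-\pi^2/8\le u_0<y^2/2$ on $\mathcal F$. The slit consists of minimum points, so $u_0$ is subharmonic on $\mathcal F$.

Put $w_0=(y^2/2-u_0)1_{\mathcal F}$. This function is bounded, positive on $\mathcal F$, and $C^1$ across $\partial\mathcal F$, and it satisfies $\Delta w_0\le1_{\mathcal F}$. The sets $\mathcal F$ and $-\mathcal F$ are disjoint. Therefore $y^2/2-w_0(z)-w_0(-z)$ is subharmonic, and it is admissible in the definition of $\kappa$ with $c=\pi^2/8$.

Conversely, suppose that $u$ is admissible with $c=b^2\pi^2/4$ for some $b>1$. Put $w_1(z)=2b^2w_0\{1+(z-1)/b\}$ and $\mathcal G=\{w_1>0\}\setminus[1,\infty)$. Then $0\in\mathcal G$ and $\Delta w_1=2$ on $\mathcal G$. Since $|z|^2-d(z)^2$ is convex, $w_1-d^2/2+u$ is subharmonic on $\mathcal G$. It is bounded above, and its upper limit at each finite boundary point is at most zero. The extended maximum principle gives $w_1(0)\le0$, a contradiction. ∎

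**Proof of Proposition 2.** Choose an admissible $u$ with constant $c'>c$, and choose $\eta>0$ with $(1-4\eta)c'\ge c$. Put $D(z)=a\,d(z/a)$, so that $|y|\le D(z)\le|z|$. The function

$$
v(z)=(1-4\eta)a^2u(z/a)-\eta\operatorname{Re}z^2
$$

is subharmonic, vanishes at zero, and satisfies $v\le(1/2-\eta)D^2-\eta x^2$. Take $F$ from (F1).

For real $\vartheta$ write $\|G\|_\vartheta^2=\pi^{-1}\int|G(z)|^2e^{-|z-\vartheta|^2}dA$. Since $2v\le(1-2\eta)|z|^2$, we have $\|F\|_0\le C$ uniformly in $a$. Define

$$
G_k(z)=\frac1\pi\int_{|\zeta|\le\sqrt a}\zeta^kF(z-\zeta)\,e^{\bar\zeta z-|\zeta|^2}dA(\zeta).
$$

*Behavior at zero.* Rotational symmetry gives $G_k(0)=0$. By the reproducing formula of the Fock space (Bargmann, 1961), the same integral over all of $\mathbb C$ equals $z^kF(0)=z^k$. The function $z\mapsto F(z-\zeta)e^{\bar\zeta z}$ has norm $e^{|\zeta|^2/2}\|F\|_0$. Hence

$$
\|z^k-G_k\|_0\le C\int_{|\zeta|>\sqrt a}|\zeta|^ke^{-|\zeta|^2/2}dA(\zeta)\to0. \tag{S.1}
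$$

*Growth.* The mean value inequality for $|F|^2$ on unit discs gives

$$
\log|G_k(z)|\le\sup_{|w-z|\le2\sqrt a}v(w)+C(\sqrt a|z|+a).
$$

The function $D$ is 1-Lipschitz, and $C\sqrt a|z|\le\eta(x^2+D^2)/2+O(a)$. It follows that

$$
\log|G_k(z)|\le\tfrac12(1-\eta)D(z)^2-\tfrac12\eta x^2+O(a). \tag{S.2}
$$

For real $|\vartheta|\ge a$ and $|w-\vartheta|\le2\sqrt a$, (F3) gives $u(w/a)\le-c'+Ca^{-1/4}$. This proves the first of the bounds

$$
|G_k(\vartheta)|\le e^{-ca^2-\eta\vartheta^2/2+o(a^2)},\qquad \|G_k\|_\vartheta^2\le e^{-\eta\vartheta^2/2+O(a)}. \tag{S.3}
$$

The second follows by integrating (S.2), using $D(z)\le|z-\vartheta|$.

*The filter.* Let $\tilde f_k(t)=\mathrm E\,G_k(t+iN)$, where $N$ is standard normal, and let $f_k=\operatorname{Re}\tilde f_k$. For $\vartheta=0$ or $|\vartheta|\ge a$, expand $G_k(z)=\sum_lg_l(z-\vartheta)^l$. By (S.2) and Cauchy's estimates we may integrate term by term, which gives $\tilde f_k(t)=\sum_lg_lHe_l(t-\vartheta)$. Thus

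$$
\mathrm E_\vartheta\tilde f_k=G_k(\vartheta),\qquad \mathrm E_\vartheta|\tilde f_k|^2=\|G_k\|_\vartheta^2,\qquad \mathrm E_0|He_k-\tilde f_k|^2=\|z^k-G_k\|_0^2 .
$$

Properties 1 and 2 now follow from (S.1) and (S.3).

Finally, $\tilde f_k'(t)=-i\,\mathrm E\{NG_k(t+iN)\}$ and $D(z)^2\le y^2+a^2/4$. So (S.2) bounds $|f_k(t)|+|f_k'(t)|$ by $\exp\{a^2/8-\eta t^2/2+O(a)\}$, which gives property 3. ∎

**Proof of Proposition 3.** In $L^2(g_a)$ consider the symmetric convex set of functions $\omega*\phi/g_a$, where $\omega$ is supported on $\mathcal E_a$ and $\|\omega\|\le e^{ca^2}/2$. The function $He_k\phi/g_a$ has norm at most 2. Suppose that its distance from this set is at least $\eta>0$ along a sequence $a\to\infty$.

Separation gives a function $f$ with $\int f^2g_a=1$ for which the entire function $G(z)=\int f(t)\phi(t-z)\,dt$ satisfies

$$
2\ge G^{(k)}(0)\ge\eta+\tfrac12e^{ca^2}\sup_{\mathcal E_a}|G| .
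$$

By Cauchy–Schwarz, $|G(z)|^2\le e^{|z-\vartheta|^2}\mathrm E_\vartheta f^2$ for every real $\vartheta$. We have $\mathrm E_0f^2\le2$, and every unit interval in $\mathcal E_a$ contains a point with $\mathrm E_\vartheta f^2\le4a^2$.

Hence $u_a(z)=a^{-2}\log|G(az)|$ satisfies $u_a\le d^2/2+o(1)$ on compact sets, and $u_a\le-c+o(1)$ on compact subsets of $\mathcal E$. Cauchy's estimate for $G^{(k)}(0)$ gives points $z_a\to0$ with $u_a(z_a)\ge-o(1)$.

By (F2), a subsequence converges to a subharmonic function $u\le d^2/2$. The mean value inequality at $z_a$ shows that $u$ has nonnegative mean on every disc centered at zero, so $u(0)=0$. Applying (F3) to $u_a$ and averaging over small discs gives $u\le-c$ on $\mathcal E$. This contradicts $c>\kappa$.

The distance therefore tends to zero. Since $\int He_k\phi=0$, the approximating measures satisfy $\omega(\mathbb R)\to0$. Subtracting $\omega(\mathbb R)\mathsf U_a$ changes the approximation by $o(1)$. Taking the odd or even part then completes the proof. ∎

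### S.2 Supporting lemmas

Let $I$ be the full sample or one of the folds. Put $\boldsymbol\xi^I=-\sqrt{|I|}\,\nabla\ell_I(\boldsymbol\theta^*)$. Given $I$, this vector is centered, with covariance $\mathbf H^I=\mathrm E\{\nabla^2\ell_I(\boldsymbol\theta^*)\mid I\}$.

**Lemma 1.** *Assume (A1)–(A3) and fix $C_1$. With probability tending to one, $\|\nabla\ell_I(\boldsymbol\theta^*)\|_\infty\le\lambda_0/2$ and*

$$
\|\mathbf H^I-\mathbf H\|_{\max}+\sup_{\|\boldsymbol\theta-\boldsymbol\theta^*\|_1\le C_1Q/\sqrt n}\|\nabla^2\ell_I(\boldsymbol\theta)-\mathbf H\|_{\max}\le CQ/\sqrt n .
$$

*Suppose also that $|I|\ge n/2$. Let $|\mathcal T|=k\le L$, and let $\mathbf H^\circ$ be symmetric with $\|\mathbf H^\circ-\mathbf H\|_{\max}\le CQ/\sqrt n$. Suppose that neither depends on the responses in $I$. Then $\boldsymbol\xi^I_{\mathcal T}$ can be coupled with a conditionally $N(\mathbf 0,\mathbf H^\circ_{\mathcal{TT}})$ vector, with error $O_p(k^{5/6}n^{-1/6})$.*

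*Proof.* At $\boldsymbol\theta^*$, the gradient and Hessian entries of observation $i$ are bounded by $C(1+y_i^2)$. They are therefore uniformly sub-exponential. Bernstein's inequality, together with Hoeffding's inequality for sampling without replacement, bounds all deviations at $\boldsymbol\theta^*$ by $C\sqrt{\log p/n_1}=o(\lambda_0)$. The Hessian depends on $\boldsymbol\theta$ only through $\gamma^{-2}$ and $(\log\Phi)''(-\mathbf x_i'\boldsymbol\delta)$. On the stated ball its entries are thus Lipschitz in the $\ell_1$ norm, with a nonrandom constant.

Yurinskii's theorem (Pollard, 2002, Chapter 10) concerns independent centered vectors in $\mathbb R^k$ whose third absolute moments sum to $\beta$. It couples their sum with a Gaussian vector of the same covariance, with error above $3t$ having probability at most $CB(1+|\log B|/k)$, where $B=\beta k/t^3$. Here $\beta\le Ck^{3/2}n^{-1/2}$, which gives the stated order. Changing the covariance from $\mathbf H^I_{\mathcal{TT}}$ to $\mathbf H^\circ_{\mathcal{TT}}$ costs $O_p(kQ/\sqrt n)$ by (A3), and this is of smaller order. ∎

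**Lemma 2.** *Under (A1)–(A3), the following hold with probability tending to one.*

*(a) $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|_1\le CQ/\sqrt n$, and $\tilde{\mathbf H}_{\mathcal{TT}}-\mathbf H_{\mathcal{TT}}=o(1)$ in operator norm, uniformly over $|\mathcal T|\le L$.*

*(b) $|\mathcal A|+|\mathcal R|\le CsQ^{5/2}$, every working set has size $o(L)$, and $\sum_{j\in\mathcal R}\mathbf c_j\mathbf c_j'\preceq C\mathbf I$.*

*(c) For $I=I_1,I_2$ and all $|\mathcal T|\le L$,*

$$
\sqrt{|I|}(\hat{\boldsymbol\theta}^{I,\mathcal T}-\boldsymbol\theta_{\mathcal T}^*)=\tilde{\mathbf H}_{\mathcal{TT}}^{-1}\boldsymbol\xi^I_{\mathcal T}+\sqrt{|I|}\sum_{j\notin\mathcal T}\tilde{\mathbf H}_{\mathcal{TT}}^{-1}\tilde{\mathbf H}_{\mathcal Tj}(\theta_j^*-\tilde\theta_j)+O(Q^5/\sqrt n).
$$

*If $\mathcal T=\operatorname{cl}(\mathcal B)$, the $\mathcal B$-coordinates of the second term have norm $O(Q^{-1/4})$.*

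*Proof.* (a) Given $\boldsymbol\Delta$, average $L$ independent vectors, each equal to $\|\boldsymbol\Delta\|_1\operatorname{sgn}(\Delta_j)$ times the $j$th unit vector with probability $|\Delta_j|/\|\boldsymbol\Delta\|_1$. Applying (A3) to this average and taking expectations (Maurey's argument) gives

$$
\boldsymbol\Delta'\mathbf H\boldsymbol\Delta\ge\|\boldsymbol\Delta\|^2/K-K\|\boldsymbol\Delta\|_1^2/L .
$$

Let $\|\boldsymbol\Delta\|_1=\varrho=200Ks\lambda_0$. Suppose that the penalized loss at $\boldsymbol\theta^*+\boldsymbol\Delta$ is no larger than at $\boldsymbol\theta^*$. For an intermediate Hessian $\bar{\mathbf H}$, Lemma 1 gives

$$
0\le\boldsymbol\Delta'\bar{\mathbf H}\boldsymbol\Delta\le\lambda_0(3\|\boldsymbol\Delta_{\mathcal O}\|_1-\|\boldsymbol\Delta_{\mathcal O^c}\|_1).
$$

Since $|\mathcal O|\le3s$, we get $\varrho^2\le48s\|\boldsymbol\Delta\|^2$. The two displays and Lemma 1 then imply $\varrho^2/(50Ks)\le3\lambda_0\varrho$, which is false. By convexity, $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta^*\|_1\le\varrho$. The operator norm bound follows from $LQ/\sqrt n\to0$.

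(b) By block inversion, each greedy step raises $\operatorname{tr}[\tilde{\mathbf H}_{\mathcal{TT}}^{-1}]_{\mathcal{BB}}$ by at least $\tau^2/(2K)$. This trace is at most $2K|\mathcal B|$ while $|\mathcal T|\le L$. Hence $|\operatorname{cl}(\mathcal B,\mathcal P)|\le C|\mathcal B|\tau^{-2}$ whenever the right side is $o(L)$. This bounds $|\mathcal A|$.

For every $\mathcal J$ disjoint from $\mathcal A$ with $|\mathcal J|\le L/2$, part (a) gives $\sum_{\mathcal J}\mathbf c_j\mathbf c_j'\preceq C\mathbf I$. Taking traces shows that $|\mathcal R|\le Cr\tau^{-2}$. The largest working set therefore has size $O(sQ^5)=o(L)$.

(c) By Lemma 1 and part (a),

$$
-\sqrt{|I|}\,\nabla\ell_I(\tilde{\boldsymbol\theta})=\boldsymbol\xi^I+\sqrt{|I|}\,\tilde{\mathbf H}(\boldsymbol\theta^*-\tilde{\boldsymbol\theta})+O(Q^2/\sqrt n)
$$

in each coordinate. Multiply the $\mathcal T$-coordinates by $\tilde{\mathbf H}_{\mathcal{TT}}^{-1}$. The last claim follows from the stopping rule, since $\tau Q=Q^{-1/4}$. ∎

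**Lemma 3.** *Suppose that $\boldsymbol\theta^*\in\Theta'(a_n)$, and put $\mathbf h=\sqrt{n_2}\,\boldsymbol\Psi_{\mathcal A}^{-1/2}\boldsymbol\Gamma\boldsymbol\theta^*$. Then*

$$
\sum_{j\in\mathcal S\setminus\mathcal A}\|\mathbf c_j\|^2=o_p(r)\qquad\text{and}\qquad\|\mathbf h\|^2=\{1+o_p(1)\}\nu_n .
$$

*Proof.* Condition on the partition and on fold $I_0$. By Lemma 2(c), the scaled estimation error for index $j$ in Step 2 is $N_j+o(1)$, uniformly in $j$, where $N_j$ is centered with variance at most $C$. Every signal has $\sqrt{n_1}|\theta_j^*|\ge(\log s)^{1/4}/C$. So, on the event of Lemma 2, index $j$ is misclassified only if $B_j=1$, where

$$
B_j=1\{|N_j|>(\log s)^{1/8}/2\}.
$$

Chebyshev's inequality gives $\max_j\mathrm EB_j\to0$.

For disjoint sets $\mathcal B\supseteq\mathcal M'$ and $\mathcal J$ of total size at most $L$, block inversion gives

$$
\boldsymbol\Psi_{\mathcal B\cup\mathcal J}-\boldsymbol\Psi_{\mathcal B}=\mathbf D\mathbf G^{-1}\mathbf D'=\mathbf V\mathbf G\mathbf V'. \tag{S.4}
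$$

Here $\mathbf G$ is the Schur complement for $\mathcal J$, whose eigenvalues lie in $[1/(2K),2K]$. The matrix $\mathbf D$ has columns $\mathbf d_j(\mathcal B)$ for $j\in\mathcal J$. The matrix $\mathbf V$ consists of the $\mathcal J$-columns of $\boldsymbol\Gamma_{\mathcal B\cup\mathcal J}\tilde{\mathbf H}_{\mathcal B\cup\mathcal J,\mathcal B\cup\mathcal J}^{-1}$.

Let $\mathcal J_0$ index the $\lceil Q^5\rceil$ largest values of $\|\mathbf d_j(\mathcal O)\|$, and let $\mathbf v_j$ be the columns of $\boldsymbol\Gamma_{\mathcal O}\tilde{\mathbf H}_{\mathcal{OO}}^{-1}$. Put

$$
\mathbf F=\sum_{j\in\mathcal J_0}B_j\mathbf d_j(\mathcal O)\mathbf d_j(\mathcal O)'+\sum_{j\in\mathcal S}B_j\mathbf v_j\mathbf v_j'.
$$

Without the factors $B_j$, both sums are $\preceq C\mathbf I$. Hence $\mathrm E\mathbf F\preceq o(1)\mathbf I$.

Outside $\mathcal J_0$ we have $\|\mathbf d_j(\mathcal O)\|^2\le Cr/Q^5$, and $|\mathcal A|r/Q^5\to0$. Every index in $\mathcal A\setminus\mathcal O$ is misclassified, so (S.4) gives

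$$
\mathbf E_1:=\boldsymbol\Psi_{\mathcal A\cup\mathcal O}-\boldsymbol\Psi_{\mathcal O}\preceq C\mathbf F+o(1)\mathbf I .
$$

Let $\mathcal O_1=\mathcal M'\cup(\mathcal S\cap\hat{\mathcal S})$. The second form of (S.4) gives $\boldsymbol\Psi_{\mathcal O}-\boldsymbol\Psi_{\mathcal O_1}\preceq C\mathbf F$. The stopping rule for $\mathcal A$ gives $\boldsymbol\Psi_{\mathcal O_1}\preceq\boldsymbol\Psi_{\mathcal A\cup\mathcal O_1}\preceq\boldsymbol\Psi_{\mathcal A}+Cs\tau^2\mathbf I$. Therefore

$$
\mathbf E_2:=\boldsymbol\Psi_{\mathcal A\cup\mathcal O}-\boldsymbol\Psi_{\mathcal A}\preceq C\mathbf F+o(1)\mathbf I .
$$

By (S.4), $\sum_{\mathcal S\setminus\mathcal A}\|\mathbf c_j\|^2\le C\operatorname{tr}\mathbf E_2=o_p(r)$.

The matrices $\mathbf E_1$ and $\mathbf E_2$ are positive semidefinite and bounded. For the conditionally fixed vector $\mathbf v=\boldsymbol\Psi_{\mathcal O}^{-1}\boldsymbol\Gamma\boldsymbol\theta^*$, it follows that $\|\mathbf E_l\mathbf v\|^2\le C\mathbf v'\mathbf E_l\mathbf v=o_p(\|\mathbf v\|^2)$. The identity

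$$
\boldsymbol\Psi_{\mathcal A}^{-1}-\boldsymbol\Psi_{\mathcal O}^{-1}=\boldsymbol\Psi_{\mathcal A}^{-1}(\mathbf E_2-\mathbf E_1)\boldsymbol\Psi_{\mathcal O}^{-1},
$$

together with Lemma 2(a) and $n_2/n\to1$, proves the second claim. ∎

### S.3 Proofs of Theorems 1(i) and 2(i)

Condition on the partition and on folds $I_0$ and $I_1$. Put $\vartheta_j=\sqrt{n_2}\,\theta_j^*/\varsigma$ and $\mathbf b_j=\varsigma\mathbf c_j$. Since $\varsigma^2\le\{1+o(1)\}/\lambda$, every nonzero $\vartheta_j$ satisfies $|\vartheta_j|\ge a$. The bias bound of Proposition 2 is $b=e^{-ca^2}=W^{-1/2-\epsilon/4}$, so

$$
sb^2=o(\sqrt r),\qquad rb=o(\sqrt r). \tag{S.5}
$$

*Reduction to Gaussian variables.* By Lemma 1, replace $\boldsymbol\xi^{I_2}_{\mathcal T}$ by $\boldsymbol\xi^\circ\sim N(\mathbf 0,\tilde{\mathbf H}_{\mathcal{TT}})$, with error $O_p(Q^{-1/3})$. Then

$$
\mathbf Z=\boldsymbol\Psi_{\mathcal A}^{-1/2}\boldsymbol\Gamma_{\mathcal A}\tilde{\mathbf H}_{\mathcal{AA}}^{-1}\boldsymbol\xi_{\mathcal A}^\circ\sim N(\mathbf 0,\mathbf I_r).
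$$

The covariance between $\boldsymbol\xi^\circ$ and $\tilde{\mathbf H}_{\mathcal{TT}}^{-1}\boldsymbol\xi^\circ$ is the identity, and $\mathcal A\cap\mathcal R=\emptyset$. So Lemma 2(c) gives $\|\mathbf z-\mathbf Y\|=O_p(Q^{-1/4})$, where $\mathbf Y\sim N(\boldsymbol\vartheta,\mathbf I)$ is independent of $\mathbf Z$.

Proposition 1 and $\epsilon\le1/5$ imply $a^2\le(\log s)/2$. By property 3 of Proposition 2, both $\psi_1$ and $\psi_1^2-\psi_2=1-2tf_1+f_1^2+f_2$ have Lipschitz constants at most $s^{1/4}=o(Q^{1/4})$. Define

$$
u_j=\psi_1(Y_j)-\vartheta_j,\qquad w_j=\psi_2(Y_j)-2\vartheta_j\psi_1(Y_j)+\vartheta_j^2,\qquad \mathbf D=\sum_{j\in\mathcal R}\mathbf b_ju_j .
$$

Apply Lemma 2(c) with working set $\mathcal A$. The indices outside $\mathcal A\cup\mathcal R$ contribute $O(\tau Q)$, so $\mathbf U=\mathbf h+\mathbf Z-\mathbf D+o_p(1)$. Since $\sum\|\mathbf b_j\|^4\le Cr$, replacing $\mathbf z$ by $\mathbf Y$ changes the recentering term by $o_p(\sqrt r)$. Thus, up to an error $o_p(\sqrt r+\|\mathbf h+\mathbf Z-\mathbf D\|)$, the statistic $T_F$ equals

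$$
\|\mathbf h+\mathbf Z\|^2-2(\mathbf h+\mathbf Z)'\mathbf D+\sum_{j\ne l}\mathbf b_j'\mathbf b_lu_ju_l+\sum_j\|\mathbf b_j\|^2w_j. \tag{S.6}
$$

*Moments.* If $\vartheta_j=0$, then $u_j$ and $w_j$ are centered with variances $o(1)$. Otherwise, writing $\zeta_j=Y_j-\vartheta_j$,

$$
u_j=\zeta_j-f_1(Y_j),\qquad w_j=\zeta_j^2-1-f_2(Y_j)+2\vartheta_jf_1(Y_j).
$$

In that case $|\mathrm Eu_j|\le b$, $|\mathrm Ew_j|\le3b$, and both variances are bounded. Lemmas 2(b) and 3 give

$$
\sum_j\|\mathbf b_j\|^2(\operatorname{Var}u_j+\operatorname{Var}w_j)=o_p(r).
$$

Hence $\mathbf V=\operatorname{Cov}(\mathbf D)$ satisfies $\mathbf V\preceq C\mathbf I$, $\operatorname{tr}\mathbf V=o_p(r)$ and $\operatorname{tr}\mathbf V^2=o_p(r)$. Also $\|\mathrm E\mathbf D\|^2\le Csb^2$.

We bound the last three terms of (S.6) using (S.5).

- The second moment of $(\mathbf h+\mathbf Z)'\mathbf D$ is at most $\operatorname{tr}\mathbf V+\mathbf h'\mathbf V\mathbf h+(1+\|\mathbf h\|^2)\|\mathrm E\mathbf D\|^2=o_p(r+\sqrt r\|\mathbf h\|^2)$.
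- The matrix $(\mathbf b_j'\mathbf b_l1_{j\ne l})$ has bounded operator norm. The double sum therefore has mean $O(sb^2)=o(\sqrt r)$ and variance at most $C(\operatorname{tr}\mathbf V^2+sb^2)=o_p(r)$.
- The last sum has mean $O(rb)=o(\sqrt r)$ and variance $o_p(r)$.

With Lemma 3, these bounds give

$$
T_F=\|\mathbf h+\mathbf Z\|^2+o_p(\sqrt r+\nu_n),\qquad\|\mathbf h\|^2=\{1+o_p(1)\}\nu_n .
$$

Take any sequence of parameters. Pass to a subsequence on which $\nu_n/\sqrt r$ has a limit in $[0,\infty]$ and $r$ is constant or diverges. If the limit is infinite, both rejection probabilities tend to one. If it is finite, $(T_F-r)/\sqrt r$ and $\{\chi^2(r,\nu_n)-r\}/\sqrt r$ have the same continuous limit law. This proves Theorem 1(i).

For Theorem 2(i), we have $\Omega_{jj}\le\{1+o(1)\}\sigma_j^2$, so nonzero means again satisfy $|\vartheta_j|\ge a$. The same reduction applies, except that $\mathbf Y$ now has a correlation matrix $\mathbf R$ of bounded norm. By Schur's inequality, no entrywise power of $\mathbf R$ has larger norm than $\mathbf R$. Expanding each $u_j$ in Hermite polynomials therefore gives

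$$
\operatorname{tr}\mathbf V\le\lambda_{\max}(\mathbf R)\sum_j\|\mathbf b_j\|^2\operatorname{Var}u_j=o_p(1).
$$

Since $\mathrm E\mathbf D\to\mathbf 0$, we get $\mathbf U=\mathbf h+\mathbf Z+o_p(1)$, and the conclusion follows as before. ∎

### S.4 Proofs of Theorems 1(ii) and 2(ii)

We construct a design and two priors, one on the null and one on alternatives, and bound the average power of any valid test.

*Step 1: the design.* Let $\mathcal M=\{0,\dots,r\}$ and fix $\rho>0$. Put $N=\lfloor s/r\rfloor$ if $r\le s^{2/3}$, and $N=1$ otherwise.

Generate a random row as follows. The nuisance covariates are independent signs, and $rN$ of them are labelled $x_{lj}$ for $l\le r$ and $j\le N$. Let $S_l=N^{-1/2}\sum_jx_{lj}$, and let $\bar S_l$ be $S_l$ clipped to $[-B,B]$, where $B=4+2\rho$. Then $\mathrm E(S_l-\bar S_l)^2\le3/B^2$.

The $l$th tested covariate is $\rho\bar S_l+c_0v_l$, where $v_l$ is another independent sign. Choose $c_0\in(0,1]$ so that this covariate has residual variance one after projection on the nuisance covariates. Its covariance $q$ with each $x_{lj}$ satisfies $\rho/2\le\sqrt Nq\le\rho$. On the labelled coordinates, the covariance matrix $\boldsymbol\Sigma$ of the row satisfies

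$$
\mathbf w'\boldsymbol\Sigma\mathbf w=\sum_l\Big\{w_l^2+\sum_j(w_{lj}+qw_l)^2\Big\}. \tag{S.7}
$$

It is the identity on the other coordinates, and its eigenvalues lie in $[(1+\rho)^{-2},(1+\rho)^2]$. By Hoeffding's inequality, we can fix $n$ rows whose first and second empirical moments are all within $C\sqrt{\log p/n}$ of their expectations.

Our priors take $\gamma=1$, a zero intercept, and $\boldsymbol\delta=\mathbf w/\sqrt{n\iota}$, where $\iota=1/2+1/\pi$. The vector $\mathbf w$ is supported on the $r(N+1)\le2s$ labelled coordinates and has $\|\mathbf w\|_1\le CQ$.

For all such parameters, $\mathbf H$ is entrywise within $CQ/\sqrt n$ of a block diagonal matrix. The block for the slopes is $\iota\boldsymbol\Sigma$. The block for the intercept and $\gamma$ has diagonal $(\iota,1)$ and off-diagonal entry $-(2\pi)^{-1/2}$, so its eigenvalues are $1/2$ and $1+1/\pi$. Thus (A2) and (A3) hold for some $K$ depending on $\rho$, and $K=3$ suffices when $\rho\le1/4$. Moreover,

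$$
\lambda\ge\frac{\iota}{(1+\rho)^2}-o(1),\qquad \sigma_j^2\le\frac{1+q^2}\iota+o(1)\quad(j\in\mathcal N). \tag{S.8}
$$

The ratio $\nu_n/n$ is the squared $\mathbf H$-distance from $\boldsymbol\theta^*$ to the null vectors supported on $\mathcal O$. So (S.7) gives

$$
\nu_n=\{1+o(1)\}\sum_lw_l^2\big(1+q^2\#\{j:w_{lj}=0\}\big). \tag{S.9}
$$

*Step 2: a Gaussian experiment.* Let $\boldsymbol\theta^0=(\mathbf 0',1)'$, and let $\boldsymbol\xi$ consist of the labelled coordinates of $-\sqrt{n/\iota}\,\nabla\ell_n(\boldsymbol\theta^0)$. Under any of the above parameters, Lemma 1 shows that the log-likelihood ratio of $\mathbf w$ against $\mathbf 0$ is

$$
\mathbf w'\boldsymbol\xi-\mathbf w'\boldsymbol\Sigma\mathbf w/2+O_p(Q^3/\sqrt n),
$$

uniformly over $\|\mathbf w\|_1\le CQ$. If the true value is $\mathbf w^*$, the lemma also couples $\boldsymbol\xi$ with $N(\boldsymbol\Sigma\mathbf w^*,\boldsymbol\Sigma)$, with error $O_p(Q^{-2})$.

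The Gaussian log Bayes factor between two such priors is $CQ$-Lipschitz in $\boldsymbol\xi$. Under the null prior, the Tobit Bayes factor $\Lambda_n$ therefore has the same limit law as the Bayes factor based on independent observations

$$
Y_l\sim N(w_l,1),\qquad Y_{lj}\sim N(\mu_{lj},1),\qquad \mu_{lj}=w_{lj}+qw_l .
$$

For every $k\ge0$, a valid test has average power at most $k\alpha+1-\mathrm E\min(\Lambda_n,k)+o(1)$. If the limit law has mean one, minimizing over $k$ bounds this by the Neyman–Pearson power in the limit experiment.

*Step 3: the priors.* Take $a=(1-\epsilon/2)a_n$ and $c=\kappa/(1-\epsilon/2)$ in Proposition 3. Then $\|\omega_k\|\le W^{1/2-\epsilon/4}$. By passing to subsequences, it suffices to treat three cases.

| Case | Range of $r$ | Alternative law of $(w_l)$ | $k$ | $\eta$ |
|---|---|---|---|---|
| A | fixed | uniform on a sphere of fixed radius $h\le1$ | 1 | $qh$ |
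| B | $r\to\infty$, $r\le s^{2/3}$ | independent $\pm h$, with $h=r^{-1/4}$ | 1 | $qh$ |
| C | $r>s^{2/3}$ | independent $\pm h$, with $h=r^{-1/4}$ | 2 | $q^2h^2$ |

In each case $\eta=O(W^{-1/2})$, so $\eta\|\omega_k\|\to0$. For large $n$,

$$
\mathsf G=(1/2-\eta\|\omega_k\|)\mathsf U_a+\eta|\omega_k|
$$

is a positive measure of mass $1/2$.

Write $\mathsf D_t$ for the point mass at $t$. Under the null prior, $w_l=0$ and the $\mu_{lj}$ are independent with law $\mathsf D_0/2+\mathsf G$. Under the alternative prior they are independent given $(w_l)$, with law

$$
\tfrac12\mathsf D_{qw_l}+\mathsf G-\tfrac12qw_l\,\omega_1\quad\text{(A, B)},\qquad\quad
\tfrac12\mathsf D_{qw_l}+\mathsf G-\tfrac14\eta\,\omega_2\quad\text{(C)}.
$$

These are probability measures. Under both priors, each $w_{lj}$ is zero with probability $1/2$, and otherwise $a-\rho\le|w_{lj}|\le a^2+\rho$. Hence $|\mathcal S|\le s$ and $\|\mathbf w\|_1\le CQ$. By (S.9) and the law of large numbers, under the alternative prior

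$$
\nu_n=\{1+Nq^2/2+o_p(1)\}\sum_lw_l^2,\qquad Nq^2\ge\rho^2/4. \tag{S.10}
$$

The null density $g$ of $Y_{lj}$ is even and satisfies $g\ge\phi/2$ and $g\ge g_a/2$. In the next step, norms are $L^2$ norms under the null prior.

*Step 4: the best attainable power.* In cases A and B, the density of $Y_{lj}$ given $w_l=w$ is $g(1+e_w)$, where

$$
e_w=\{\phi(\cdot-qw)-\phi-qw\,\omega_1*\phi\}/(2g).
$$

Proposition 3 gives $\|e_w\|=o(\eta)$, uniformly over $|w|\le h$.

*Case A.* Here $rN\|e_w\|^2\to0$, so the $Y_{lj}$ contribute $o_p(1)$ to the Bayes factor. What remains is an increasing function of $\sum_lY_l^2$. The limiting power is therefore at most $\Pi_r(h^2)$. By (S.10), the oracle power is at least $\Pi_r\{h^2(1+\rho^2/8)\}-o_p(1)$.

*Case B.* Write $e_{\pm h}=e^+\pm e^-$, where $e^+$ is even and $e^-$ is odd. Then $\|e^-\|=o(\eta)$ and $\|e^+\|=O(\eta^2)$. Let $\Lambda_l$ be the likelihood ratio of block $l$. Averaging over two independent signs, and using $N\to\infty$, gives

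$$
\|\Lambda_l\|^2\le e^{N\|e^+\|^2}\cosh(h^2+N\|e^-\|^2)=1+\{1/2+o(1)\}h^4 .
$$

Put $\zeta_l=(Y_l^2-1)/2$. Then $\|\zeta_l\|^2=1/2$ and $\mathrm E(\Lambda_l\zeta_l)=h^2/2$. It follows that

$$
\|\Lambda_l-1-h^2\zeta_l\|=o(h^2). \tag{S.11}
$$

Since $rh^4=1$, Lindeberg's theorem and a Taylor expansion give $\sum_l\log\Lambda_l\Rightarrow N(-v/2,v)$ with $v=1/2$. The limiting power is at most $\Phi(\sqrt v-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. By (S.10), the oracle power is at least $\Phi\{(1+\rho^2/8)/\sqrt2-z_\alpha\}-o_p(1)$.

*Case C.* Here $N=1$ and $q=\rho$. Expanding the density of $(Y_l,Y_{l1})=(t_0,t_1)$ in $h$ gives

$$
\Lambda_l=1+h^2\Big\{\frac{t_0^2-1}2+\frac{\rho\,t_0t_1\phi(t_1)}{2g(t_1)}\Big\}+\frac\eta4\,\frac{(He_2\phi-\omega_2*\phi)(t_1)}{g(t_1)}+O(h^4)
$$

in $L^2$. The remainder bound uses the fact that $\omega_2*\phi/g$ has bounded norm. By Proposition 3, the third term is $o(h^2)$. So (S.11) holds with $\zeta_l$ equal to the expression in braces.

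Because $g\ge\phi/2$, this $\zeta_l$ has bounded fourth moment and variance at most $(1+\rho^2)/2$. Along a further subsequence, the argument of case B applies with $v\le(1+\rho^2)/2$. The oracle power converges in probability to $\Phi\{(1+\rho^2/2)/\sqrt2-z_\alpha\}$. This exceeds $\Phi(\sqrt v-z_\alpha)$, since $(1+\rho^2/2)^2>1+\rho^2$.

*Step 5: conclusion.* For Theorem 1(ii), take $\rho=\epsilon/4$, and take $h=1$ in case A. We have $(1-\epsilon/2)/(1+\rho)>1-\epsilon$. By (S.8), both priors are supported on $\Theta\{(1-\epsilon)a_n\}$ for large $n$. In every case, the average oracle power exceeds the average power of any valid test by a positive limiting amount. This proves Theorem 1(ii).

For Theorem 2(ii) we are in case A. Choose $h$ with $\Pi_r(h^2)<\alpha+\epsilon$, and then choose $\rho$ with $\Pi_r\{h^2(1+\rho^2/8)\}>1-\epsilon$. Now $q\to0$, so (S.8) places both priors in $\Theta'\{(1-\epsilon)a_n\}$ for large $n$. The alternative prior gives mass tending to one to parameters with $\Pi_r(\nu_n)\ge1-\epsilon$. The average power is at most $\Pi_r(h^2)+o(1)$, so one of those parameters has power at most $\alpha+\epsilon$. ∎
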